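\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\bone}{\mathbf 1}
\newcommand{\re}{\operatorname{Re}}
\allowdisplaybreaks

\begin{document}

\title{A Sharp Analyticity Threshold for Finitely Many Regime Alternations in Fluid Models of $G_t/GI/N+GI$ Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Whitt's analysis of the many-server fluid queue assumes that the system alternates only finitely often between overloaded and underloaded regimes in finite time. Kang and Pang avoided this assumption for $G_t/GI/N+GI$ queues by proving an equivalence of fluid models. We ask when the assumption holds automatically, and find a threshold in the angle of the sector on which the service time density is analytic.

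Suppose that the arrival rate and the departure rate of the initial content are real analytic at positive times, and that the system is not critically loaded at time zero. If the service time density is real analytic on $(0,\infty)$ and extends to a right half-disc at the origin with at most an integrable power singularity, then the number of alternations in each finite interval is finite. This holds for every patience time distribution with a density, and it covers lognormal, gamma, Weibull, Lomax and phase-type service times.

No narrower sector can replace the half-disc. For each $\theta<\pi/2$ we construct a service time density that is analytic in $|\arg z|<\theta$ and arbitrarily close to the exponential density there. With this density, a constant arrival rate, exponential patience times and a suitable smooth initial condition, the fluid model alternates infinitely often before time $1$.
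\end{abstract}

{\it Keywords}: many-server queues with abandonment, measure-valued fluid equations, overloaded and underloaded regimes, Zeno behavior, Volterra equations, unique continuation

\section{Introduction}\label{secIntro}

Call centers and hospitals are commonly modeled as many-server queues whose customers may leave before being served. The $G_t/GI/N+GI$ model has $N$ servers, a time-dependent arrival rate, independent sequences of i.i.d.\ service and patience times, and a non-idling first-come-first-served discipline. For large $N$, the number of customers in the system divided by $N$ is approximated by a deterministic function $X(t)$. The fluid system is overloaded when $X(t)>1$, underloaded when $X(t)<1$, and critically loaded when $X(t)=1$.

Whitt \cite{W06} introduced a two-parameter fluid model for this queue. Liu and Whitt \cite{LW12} solved it, allowing also time-varying staffing, by treating one overloaded or underloaded interval after another. Their method needs the assumption that a bounded time interval contains only finitely many alternations between the two regimes. The assumption is used again in their fluid limit \cite{LW12b} and, for exponential service, in their diffusion limit \cite{LW14}.

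The measure-valued fluid models of Kaspi and Ramanan \cite{KaR11}, Kang and Ramanan \cite{KR10}, Zu\~niga \cite{Zu14} and Zhang \cite{Zh13} make no such assumption; see also Kang \cite{K14} and Long and Zhang \cite{LZ18}. Kang and Pang \cite{KP} proved that Whitt's and Kang-Ramanan's models are equivalent. They deduced that Whitt's model is well posed without an a priori restriction on the alternations. These works do not decide whether the restriction could have failed. It is easy to violate with an arrival rate that is merely smooth (Remark \ref{remOther}). The question is whether it can fail for an analytic arrival rate, such as a constant or a sinusoid, and an analytic service time density.

Sufficient conditions for finitely many alternations were given in Section 3 of Liu and Whitt \cite{LW11}, where service is Markovian. For finite-dimensional systems, the accumulation of switching times is called Zeno behavior, and it has been excluded for broad classes of piecewise analytic and piecewise linear vector fields \cite{S82,CPS06}. The fluid model with general service times is infinite-dimensional. Moreover, the lognormal density, which fits call center data well \cite{B05}, is not analytic at the origin, and neither are the gamma and Weibull densities of non-integer shape. We know of no earlier result on the number of alternations that covers these distributions. The chattering found by Perry and Whitt \cite{PW16} is a different phenomenon, caused by a routing control between two service pools.

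Our first main result, Theorem \ref{thmFinite}, concerns service time densities that are real analytic on $(0,\infty)$ and extend to a half-disc $\{|z|<\rho,\ \re z>0\}$ with at most an integrable power singularity at $0$. It says that alternations cannot accumulate inside a time interval on which the arrival rate and the departure rate of the initial content are analytic. The patience time distribution need only have a density. In particular, the Liu-Whitt assumption holds for lognormal, gamma, Weibull, Lomax and phase-type service times whenever the arrival rate is analytic and $X(0)\ne1$ (Corollary \ref{coroFamilies}).

Our second main result, Theorem \ref{thmZeno}, shows that this fails for every sector of smaller opening. The example is an arbitrarily small perturbation of the critically loaded $M/M/N+M$ fluid model with equal service and abandonment rates. Its arrival rate is constant, its patience times are exponential, and its service time density is smooth up to the origin. The queue forms and empties infinitely often before time $1$. Thus the generality gained in \cite{KP} is needed even for such data, while for the standard families above it is not.

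The proof of Theorem \ref{thmFinite} rests on a Volterra equation for the arrival rate minus the departure rate, and on a strong unique continuation property of that equation. We prove this property by subtracting Taylor polynomials from the kernel, a device from the elliptic theory of Carleman \cite{C39}, Hartman and Wintner \cite{HW53} and Sawyer \cite{Sa84}. Theorem \ref{thmZeno} plays the role of the counterexamples in that theory, such as Miller's \cite{M74}. To prove it, we prescribe the trajectory approximately, recover the kernel as a contour integral of a quotient of two Laplace transforms, and remove the error by a fixed point argument.

\vspace{0.1in}
{\it Organization of the paper.} Section \ref{secModel} recalls the fluid model and states the results. Theorem \ref{thmFinite} and Corollary \ref{coroFamilies} are proved in Section \ref{secProofFinite}, and Theorem \ref{thmZeno} in Section \ref{secProofZeno}.

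\vspace{0.1in}
{\it Notation.} We write $a^+\doteq a\vee0$, $\bar G\doteq1-G$ and $(f*w)(t)\doteq\int_0^tf(t-s)w(s)ds$. For $\theta\in(0,\pi/2]$, let $S_\theta\doteq\{z\ne0:|\arg z|<\theta\}$ and $S_{\theta,\rho}\doteq S_\theta\cap\{|z|<\rho\}$. Logarithms and powers are principal values. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Alternations in the fluid model tracking elapsed times}\label{secModel}

The arrival rate $\lambda\ge0$ is locally integrable on $[0,\infty)$. The service and patience time distributions $G^s$ and $G^r$ have densities $g^s$ and $g^r$, and hazard rates $h^s$ and $h^r$. The right ends of their supports are $H^s$ and $H^r$.

\subsection{Kang-Ramanan's measure-valued fluid model}

We use the model of \cite{KR10}, as presented in Section 2.2 of \cite{KP}. The measure $\nu_t$ on $[0,H^s)$ records the elapsed service times of the fluid in service. The measure $\eta_t$ on $[0,H^r)$ records the times since arrival of the fluid whose patience has not expired, whether or not it is still waiting.

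\begin{definition}\label{defModel}
A triple $(\eta,\nu,X)$, with $\eta_t$ and $\nu_t$ finite nonnegative measures, is a fluid model solution for the input data $(\lambda(\cdot),\eta_0,\nu_0,X(0))$ if, for all $t\ge0$ and all nonnegative Borel functions $\psi$,
\begin{align}
\int\psi\,d\eta_t&=\int\psi(x+t)\frac{\bar G^r(x+t)}{\bar G^r(x)}\eta_0(dx)+\int_0^t\psi(t-s)\bar G^r(t-s)\lambda(s)ds,\label{eta}\\
\int\psi\,d\nu_t&=\int\psi(x+t)\frac{\bar G^s(x+t)}{\bar G^s(x)}\nu_0(dx)+\int_0^t\psi(t-s)\bar G^s(t-s)dK(s),\label{nu}\\
B(t)&\doteq\nu_t[0,H^s)=X(t)\wedge1,\qquad Q(t)\doteq(X(t)-1)^+\le\eta_t[0,H^r),\label{BQ}\\
K(t)&=B(t)-B(0)+\int_0^t\sigma(s)ds,\label{balB}\\
Q(t)&=Q(0)+\int_0^t(\lambda(s)-\alpha(s))ds-K(t).\label{balQ}
\end{align}
Here the departure and abandonment rates
\[
\sigma(t)\doteq\int h^s\,d\nu_t,\qquad \alpha(t)\doteq\int_{[0,\chi(t)]}h^r\,d\eta_t
\]
are locally integrable, and $\chi(t)\doteq\inf\{x\ge0:\eta_t[0,x]\ge Q(t)\}$.
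\end{definition}

By \eqref{BQ}--\eqref{balQ}, $X$ is absolutely continuous, with
\begin{equation}\label{Xprime}
X'=\lambda-\sigma-\alpha\quad\text{a.e.}
\end{equation}
Hence $B$, $Q$ and the cumulative entry into service $K$ are absolutely continuous. We write $\kappa\doteq K'\ge0$. The departure rate of the fluid initially in service is
\[
\sigma_0(t)\doteq\int\frac{g^s(x+t)}{\bar G^s(x)}\nu_0(dx).
\]

We say that a solution \emph{alternates finitely often} if, for every $T<\infty$, the set $\{t\in[0,T]:X(t)=1\}$ has finitely many connected components. Then $[0,T]$ splits into finitely many intervals and points, on each of which the regime is constant.

\begin{definition}\label{defA}
Let $\theta\in(0,\pi/2]$. The density $g^s$ satisfies condition $\mathbf A(\theta)$ if it is real analytic on $(0,\infty)$ and there are $\rho>0$, $\gamma\in(0,1)$ and $C<\infty$ with the following property. The restriction of $g^s$ to $(0,\rho)$ extends to a function that is holomorphic in $S_{\theta,\rho}$, continuous on $\overline{S_{\theta,\rho}}\setminus\{0\}$, and satisfies $|g^s(z)|\le C|z|^{\gamma-1}$ there.
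\end{definition}

\subsection{Service time densities analytic in a half-disc}

\begin{theorem}\label{thmFinite}
Let $g^s$ satisfy $\mathbf A(\pi/2)$, let $G^r$ be any distribution with a density, and let $(\eta,\nu,X)$ be a fluid model solution. Suppose that $\lambda$ and $\sigma_0$ are real analytic on an open interval $I\subset(0,\infty)$. Then one of the following holds.

$(i)$ The set $\{t\in I:X(t)=1\}$ has no accumulation point in $I$.

$(ii)$ $X$ is non-increasing on $I$, and $\{t\in I:X(t)=1\}=I\cap[t_1,\infty)$ for some $t_1$.

\noindent In particular, if $I=(0,\infty)$ and $X(0)\ne1$, the solution alternates finitely often.
\end{theorem}

Under $\mathbf A(\pi/2)$, the function $\sigma_0$ is analytic on $(0,\infty)$ whenever $\nu_0$ has bounded support, and so in particular when the system starts empty. For the usual families no restriction on $\nu_0$ is needed.

\begin{coro}\label{coroFamilies}
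Let $G^s$ be lognormal, gamma, Weibull, Lomax or phase-type, and let $G^r$ be any distribution with a density. If $\lambda$ is real analytic on $(0,\infty)$, then every fluid model solution with $X(0)\ne1$ alternates finitely often.
\end{coro}

\begin{remark}\label{remPiece} $($Piecewise analytic arrival rates.$)$
The theorem applies separately to each piece of a piecewise analytic arrival rate. If $\sigma_0$ is analytic on $(0,\infty)$, the solution therefore alternates finitely often provided that $X\ne1$ at time $0$ and at the break points. We make no claim about accumulation at one of these times when $X=1$ there.
\end{remark}

\subsection{Service time densities analytic in a narrower sector}

Let $1/\mu$ be the mean service time. If $\lambda\equiv\mu$, $X(0)=1$ and $\nu_0(dx)=\mu\bar G^s(x)dx$, the system stays critically loaded. Our example is a small perturbation of this situation.

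\begin{theorem}\label{thmZeno}
Let $\theta\in(0,\pi/2)$, $\varepsilon\in(0,1)$ and $\ell\in\mathbb N$. There exist a service time density $g^s$, a function $p\in\mathcal C_c^\infty(0,\infty)$ with $|p|\le\varepsilon$, and $d>0$ such that the following hold.

$(i)$ The density $g^s$ is holomorphic in $S_\theta$ and $\mathcal C^\infty$ on $\overline{S_\theta}$, with
\[
\Big|\frac{d^j}{dz^j}\big(g^s(z)-e^{-z}\big)\Big|\le\varepsilon e^{-\re z},\qquad z\in\overline{S_\theta},\quad0\le j\le\ell,
\]
and $|h^s-1|\le\varepsilon$ on $[0,\infty)$. In particular, $g^s$ satisfies $\mathbf A(\theta)$.

$(ii)$ Take $\bar G^r(x)=e^{-x}$ and the input data
\[
\lambda\equiv\mu,\qquad\eta_0=0,\qquad\nu_0(dx)=\mu\bar G^s(x)(1+p(x))dx,\qquad X(0)=\nu_0[0,\infty).
\]
Then $X(0)<1$, the function $\sigma_0$ is real analytic on $(0,\infty)$, and there is a unique fluid model solution. It satisfies
\[
X\big(1-e^{-nd}\big)<1<X\big(1-e^{-(n+1/2)d}\big),\qquad n=0,1,2,\dots,
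\]
and $X(t)=1$ for all $t\ge1$.
\end{theorem}

Consequently, Theorem \ref{thmFinite} is false if $\mathbf A(\pi/2)$ is replaced by $\mathbf A(\theta)$ for any $\theta<\pi/2$. It is in this sense that the angle is sharp. We do not claim that every density violating $\mathbf A(\pi/2)$ admits such an example.

\begin{remark} $($The other fluid models.$)$
In the example $\lambda$ is constant, $\eta_0=0$, and $\nu_0$ has a density. By Theorem 2.1, Remark 2.3 and Corollary 3.1 of \cite{KP}, the same trajectory occurs in the fluid models of Whitt, Zu\~niga and Zhang.
\end{remark}

\begin{remark}\label{remOther} $($On the arrival rate.$)$
Analyticity of $\lambda$ in Theorem \ref{thmFinite} cannot be weakened to smoothness. With unit exponential service and patience times, \eqref{Xprime} reads $X'=\lambda-X$. Any smooth function $X$ with $X(0)<1$ that is close to $1$ in the $\mathcal C^1$ norm is therefore produced by the smooth positive rate $\lambda=X+X'$.
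\end{remark}

\section{Proof of Theorem \ref{thmFinite}}\label{secProofFinite}

From now on we write $g$ and $G$ for $g^s$ and $G^s$. We study the net input rate
\[
Z\doteq\lambda-\sigma
\]
in place of $X$. The patience time distribution affects the equation for $Z$ only through the set $\{X>1\}$, which is why it may be arbitrary. Lemma \ref{lemZ} derives this equation and Lemma \ref{lemCross} relates the zeros of $Z$ to those of $X-1$. Proposition \ref{propUC} then shows that $Z$ has isolated zeros or vanishes identically.

\begin{lemma}\label{lemZ}
We have $\alpha(t)=0$ whenever $t>0$ and $X(t)\le1$. Moreover,
\begin{equation}\label{Zeq}
Z=F+g*\big(Z\bone_{\{X>1\}}\big)\quad\text{a.e.},\qquad\text{where }F\doteq\lambda-\sigma_0-g*\lambda.
\end{equation}
Under the assumptions of Theorem \ref{thmFinite}, $F$ is real analytic on $I$.
\end{lemma}

\begin{proof}
If $X(t)\le1$, then $\chi(t)=0$. For $t>0$ the measure $\eta_t$ has no atom at $0$, so $\alpha(t)=0$.

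An absolutely continuous function has zero derivative a.e.\ on each of its level sets. Thus \eqref{balQ} gives $\kappa=\lambda$ a.e.\ on $\{X\le1\}$, and \eqref{balB} gives $\kappa=\sigma$ a.e.\ on $\{X>1\}$. (This is a form of (2.26) in \cite{KP}.) Hence $\kappa=\lambda-Z\bone_{\{X>1\}}$ a.e. Taking $\psi=h^s$ in \eqref{nu} gives $\sigma=\sigma_0+g*\kappa$, and \eqref{Zeq} follows.

It remains to show that $g*\lambda$ is analytic at each $t_0\in I$. Choose $a>0$ with $[t_0-2a,t_0+a]\subset I$. For $t$ near $t_0$,
\[
(g*\lambda)(t)=\int_0^{t_0-2a}g(t-s)\lambda(s)ds+\int_{t_0-2a}^{t-a}g(t-s)\lambda(s)ds+\int_0^ag(x)\lambda(t-x)dx.
\]
Each term extends holomorphically to complex $t$ near $t_0$. For the first we use the analyticity of $g$, and for the third that of $\lambda$. For the second we use both and integrate along a straight segment.
\end{proof}

\begin{lemma}\label{lemCross}
Let $J\subset(0,\infty)$ be an open interval on which $\lambda$ and $Z$ are continuous and $Z$ does not vanish. Then $X-1$ has at most one zero in $J$.
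\end{lemma}

\begin{proof}
If $Z<0$ on $J$, then $X$ is strictly decreasing there by \eqref{Xprime}.

Suppose that $Z>0$ on $J$ and that $X(t_1)=1$ for some $t_1\in J$. Then $\lambda(t_1)>0$ because $\sigma\ge0$. By \eqref{eta}, there is $a>0$ such that, for $t$ near $t_1$, the measure $\eta_t$ has on $[0,a]$ the density $\lambda(t-x)\bar G^r(x)$, which is bounded below by a positive constant. As $t\to t_1$ we have $Q(t)\to0$, hence $\chi(t)\to0$, and hence
\[
\alpha(t)=\int_0^{\chi(t)}g^r(x)\lambda(t-x)dx\le CG^r(\chi(t))\to0.
\]
So $X'=Z-\alpha>0$ a.e.\ near $t_1$. Every zero of $X-1$ in $J$ is therefore a strict upcrossing, and a continuous function with this property has at most one zero.
\end{proof}

\begin{prop}\label{propUC}
Let $g$ satisfy $\mathbf A(\pi/2)$, let $w$ be locally integrable on $[0,\infty)$, and let $F$ be real analytic on an open interval $I\subset(0,\infty)$. Suppose that $Z\doteq F+g*w$ satisfies $|w|\le|Z|$ a.e.\ on $I$. Then $Z$ is continuous on $I$. Moreover, either $Z\equiv0$ on $I$, or for each $t_0\in I$ there is an integer $n\ge0$ such that $(t-t_0)^{-n}Z(t)$ has a finite nonzero limit as $t\to t_0$.
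\end{prop}

\begin{proof}
{\it Step 1: continuity.} Let $J\subset I$ be a compact interval. The function $g*(w\bone_{J^c})$ is real analytic in the interior of $J$. Suppose that $w\in L^q(J)$. Since $g$ is locally in $L^{1/(1-\gamma/2)}$, Young's inequality gives $g*(w\bone_J)\in L^{q_1}(J)$, where $1/q_1=(1/q-\gamma/2)^+$. Hence $Z$, and therefore $w$, is locally in $L^{q_1}$ in the interior of $J$. Starting from $q=1$, we find after finitely many steps that $w$ is locally essentially bounded on $I$. It follows that $Z$ is continuous on $I$.

{\it Step 2: a representation.} Fix $t_0\in I$ and translate time so that $t_0=0$. Choose $\delta\le\rho/4$ with $[-\delta,\delta]\subset I$. Apply Cauchy's formula on the boundary of the half-disc $S_{\pi/2,\rho}$; the origin causes no difficulty because $\gamma>0$. For real $x$ with $0<|x|<\rho$ we obtain
\[
g(x)\bone_{\{x>0\}}=\frac1{2\pi}\int_{-\rho}^\rho\frac{g(iu)}{x-iu}du+g_1(x),
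\]
where $g_1$, the contribution of the circular arc, is holomorphic in $|x|<\rho$. For integers $n\ge0$ and real $s\notin\{0,t\}$, put
\[
\phi_n(t,s)\doteq\frac1{2\pi}\int_{-\rho}^\rho\frac{g(iu)}{(s+iu)^n(t-s-iu)}du.
\]
Then, for real $t$ near $0$,
\begin{equation}\label{rep0}
Z(t)=U(t)+\int_{-\delta}^\delta\phi_0(t,s)w(s)ds.
\end{equation}
Here $U$ collects $F$, the contribution of $g_1$ and the contribution of times before $-\delta$. It is holomorphic near $0$.

The kernels satisfy
\begin{equation}\label{phi}
\phi_n(t,s)-\phi_n(0,s)=t\,\phi_{n+1}(t,s),\qquad|\phi_n(t,s)|\le|s|^{-n}L(t-s),
\end{equation}
where $L(x)\doteq C|x|^{\gamma-1}$ and $C$ does not depend on $n$. The identity is a direct computation. The bound follows from
\[
|s+iu|\ge|s|\qquad\text{and}\qquad\int_\RR\frac{|u|^{\gamma-1}}{|x-iu|}du=C|x|^{\gamma-1}.
\]
The first of these inequalities is the point at which the angle $\pi/2$ is needed.

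Choose $\epsilon\in(0,\delta)$ so that $U$ is holomorphic near the disc $|t|\le2\epsilon$, so that \eqref{rep0} holds for $|t|\le\epsilon$, and so that
\begin{equation}\label{Lsmall}
\sup_t\int_{-\epsilon}^\epsilon L(t-s)ds\le\frac18.
\end{equation}
Let $U_0\doteq U$ and $U_{n+1}(t)\doteq(U_n(t)-U_n(0))/t$. Cauchy's estimates give $|U_n(t)|\le C\epsilon^{-n}$ for $|t|\le\epsilon$, with $C$ independent of $n$.

{\it Step 3: induction on the order of vanishing.} Put $Z_n(t)\doteq t^{-n}Z(t)$. Suppose that, for some $n\ge0$, the function $Z_n$ is bounded on $0<|t|\le\epsilon$ and satisfies there
\begin{equation}\label{repn}
Z_n(t)=U_n(t)+\int_{-\delta}^\delta\phi_n(t,s)w(s)ds.
\end{equation}
This is true for $n=0$. Since $|s|^{-n}w(s)$ is essentially bounded, \eqref{phi} shows that the integrands in \eqref{repn} are uniformly integrable and converge pointwise as $t\to0$. So $Z_n(t)$ tends to the value of the right side at $t=0$. If that value is nonzero, we stop.

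Otherwise we subtract it and obtain
\begin{equation}\label{diff}
Z_n(t)=t\,U_{n+1}(t)+\int_{-\delta}^\delta\big(\phi_n(t,s)-\phi_n(0,s)\big)w(s)ds.
\end{equation}
Division by $t$ gives \eqref{repn} for $n+1$. To bound $Z_{n+1}$, let $0<a<\epsilon$ and
\[
M_a\doteq\sup_{0<|t|\le\epsilon}\frac{|Z_n(t)|}{|t|+a}<\infty.
\]
Then $|w(s)|\le M_a|s|^n(|s|+a)$ for a.e.\ $|s|\le\epsilon$. We split the integral in \eqref{diff} into three parts and use \eqref{phi} and \eqref{Lsmall}.
\begin{itemize}
\item On $|s|\le a$, the integrand is at most $2aM_a(L(t-s)+L(s))$. This part is at most $aM_a/2$.
\item On $a<|s|\le\epsilon$, the integrand is at most $2|t|M_aL(t-s)$. This part is at most $|t|M_a/4$.
\item On $\epsilon<|s|\le\delta$, the integrand is at most $C|t|\epsilon^{-n-1}L(t-s)$. This part is at most $C|t|\epsilon^{-n-1}$.
\end{itemize}
Hence $M_a\le C\epsilon^{-n-1}+M_a/2$, with $C$ independent of $n$ and $a$. Letting $a\downarrow0$, we get
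\[
|Z_{n+1}(t)|\le2C\epsilon^{-n-1},\qquad0<|t|\le\epsilon.
\]
This completes the induction step. If the induction never stops, then $|Z(t)|\le2C(|t|/\epsilon)^n$ for every $n\ge1$, and so $Z=0$ on $(-\epsilon,\epsilon)$.

We have shown that at each point of $I$ the function $Z$ either vanishes on a neighborhood or has the stated nonzero limit. Points of each kind form an open set, because $Z$ has no zeros in a punctured neighborhood of a point of the second kind. Since $I$ is connected, all points are of the same kind.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmFinite}]
By Lemma \ref{lemZ}, Proposition \ref{propUC} applies with $w=Z\bone_{\{X>1\}}$. If $Z\not\equiv0$ on $I$, then $Z$ has finitely many zeros in each compact subinterval of $I$, and Lemma \ref{lemCross} gives $(i)$.

If $Z\equiv0$ on $I$, then $X'=-\alpha\le0$ a.e.\ on $I$, and $\alpha=0$ where $X\le1$. So $X$ is non-increasing and stays at $1$ once it is there. Either $X-1$ has no zero in $I$, or $(ii)$ holds.

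The last assertion follows because $X(0)\ne1$ implies $X\ne1$ near time $0$.
\end{proof}

\begin{remark} $($Time-varying staffing.$)$
Replace the capacity $1$ in \eqref{BQ} by an absolutely continuous function $N(t)$ that is analytic on $I$. Suppose that a solution with non-decreasing $K$ is given and that $\lambda>0$ on $I$. Then the alternative $(i)$--$(ii)$ holds with $X-N$ in place of $X-1$. The proof is the same, with $Z=\lambda-\sigma-N'$ and with $F-N'$ in place of $F$. The positivity of $\lambda$ used in Lemma \ref{lemCross} is now an assumption.
\end{remark}

\begin{proof}[Proof of Corollary \ref{coroFamilies}]
We first check $\mathbf A(\pi/2)$. Lomax and phase-type densities are analytic at $0$. Gamma and Weibull densities of shape $a$ equal $z^{a-1}$ times a function that is holomorphic in the half-disc and continuous on its closure. For the lognormal density with parameters $(m,\varsigma)$,
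\[
|g(z)|=C|z|^{-1}\exp\Big(-\frac{(\log|z|-m)^2-(\arg z)^2}{2\varsigma^2}\Big),
\]
which is bounded in the half-disc.

To see that $\sigma_0$ is analytic at $t_0>0$ for every finite $\nu_0$, it suffices to show that
\[
|g(x+z)|\le C\bar G(x),\qquad x\ge0,\quad|z-t_0|\le t_0/2.
\]
For the lognormal, gamma and Lomax densities, $g'/g$ is bounded on $\re z\ge t_0/2$. Hence $|g(x+z)|\le Cg(x+u)$ for all $u\in[t_0,t_0+1]$, and we integrate in $u$.

For a phase-type density $g(x)=\boldsymbol\pi e^{Tx}\mathbf t$, the row vector $\boldsymbol\pi e^{Tx}$ is nonnegative with sum $\bar G(x)$, and $e^{Tz}\mathbf t$ is bounded.

For the Weibull distribution $\bar G(x)=e^{-(bx)^a}$, the ratio $|g(x+z)|/\bar G(x)$ equals
\[
O(x^{a-1})\exp\big(-ab^ax^{a-1}(\re z+o(1))\big)\quad\text{as }x\to\infty,
\]
uniformly in $z$, and this is bounded.
\end{proof}

\section{Proof of Theorem \ref{thmZeno}}\label{secProofZeno}

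With unit exponential patience times, the fluid model reduces to a scalar Volterra equation with kernel $k=g-\bar G$; see \eqref{scalar} below. We first construct a small kernel and an oscillating solution, with time measured backward from $1$. We then turn the kernel into a service time distribution.

\begin{prop}\label{propKernel}
Let $\theta\in(0,\pi/2)$. There are positive constants $d,c,C_0,C_1,\dots$ such that the following holds for all sufficiently large $A$. There exist a function $\varphi\in\mathcal C_c^\infty(1,\infty)$, a Lipschitz function $Y$ on $(-\infty,1]$, and a function $k$ that is holomorphic in $S_\theta$, $\mathcal C^\infty$ on $\overline{S_\theta}$ and real on $[0,\infty)$, such that
\begin{align}
&|k^{(j)}(z)|\le C_je^{-cA}e^{-2\re z},\qquad z\in\overline{S_\theta},\quad j\ge0,\label{kbound}\\
&Y(x)=\int_1^\infty k(u-x)\varphi(u)du+\int_x^1k(u-x)Y^+(u)du,\qquad x\le1,\label{Yeq}\\
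&Y(e^{-nd})<0<Y(e^{-(n+1/2)d})\ \text{ for }n\ge0,\qquad Y=0\ \text{ on }(-\infty,0].\label{Ysign}
\end{align}
\end{prop}

The idea is to choose an analytic profile $y$ whose positive part is a sequence of narrow spikes. Off the real axis, the Laplace transform of $y$ is very small. On a suitable contour the transform of the spikes is much larger, because they do not cancel each other. The quotient of the two transforms defines $k$.

Until the end of the proof of the proposition, constants depend only on $\theta$, and $C_j$ also on $j$. The parameter $A$ is always taken sufficiently large in terms of $\theta$. For a function $f$ on $[0,\infty)$ we write
\[
\hat f(\xi)\doteq\int_0^\infty e^{-A\xi x}f(x)dx,\qquad\xi=s+ib.
\]

\subsection{The profile and the contour}

Put $\tau\doteq(\cot\theta)/32$ and $\beta\doteq\re\sqrt{1+i\tau}>1$. Since $\re\sqrt\xi=\sqrt{(|\xi|+s)/2}$, we have for $s>0$
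\begin{equation}\label{gain}
\re\sqrt\xi\ge\sqrt s,\qquad\text{and}\qquad\re\sqrt\xi\ge\beta\sqrt s\ \text{ if }|b|\ge\tau s.
\end{equation}
Fix $d\in(0,1/2]$ with
\begin{equation}\label{dchoice}
\cosh(d/2)<\beta.
\end{equation}
For $x>0$ define
\[
W(x)\doteq(x/A)^4e^{-A/x},\qquad y(x)\doteq W(x)-e^{-A/x}\cos^2\Big(\frac\pi d\log x\Big),
\]
and set $W(0)=y(0)=0$. The zeros of the cosine in $(0,1]$ are
\[
x_n\doteq e^{-(n-1/2)d},\qquad n\ge1.
\]
We also put $x_0\doteq2$ and $s_n\doteq x_n^{-2}$ for $n\ge0$. Then $s_0=1/4$, $s_1=e^d$, and $e^{2d}\le s_{n+1}/s_n\le8$ for all $n\ge0$.

\begin{lemma}\label{lemy}
For $s\ge1/4$ we have $|\hat y(\xi)|\le Ce^{-2A\re\sqrt\xi}$.
\end{lemma}

\begin{proof}
Let $\omega\doteq\arg\xi\in(-\pi/2,\pi/2)$, and rotate the path of integration to the ray $x=re^{-i\omega/2}$. This is allowed because, between the two rays, $y$ is holomorphic and of polynomial growth and $\re(\xi x)\ge s|x|$. On the new ray the cosine is bounded by a constant, and
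\[
\re(1/x+\xi x)=\cos(\omega/2)\,(1/r+|\xi|r).
\]
We have $1/r+|\xi|r\ge2\sqrt{|\xi|}$ for all $r$. Since $|\xi|\ge1/4$, we also have $1/r+|\xi|r\ge2\sqrt{|\xi|}+r/8$ for $r\ge8$. The bound follows because $\sqrt{|\xi|}\cos(\omega/2)=\re\sqrt\xi$ and $\cos(\omega/2)\ge1/\sqrt2$.
\end{proof}

For each $n\ge0$, choose
\begin{equation}\label{heights}
b_n\in[\tau s_{n+1},2\tau s_{n+1}]\quad\text{with}\quad Ab_n(x_n-x_{n+1})\in2\pi\mathbb Z.
\end{equation}
This is possible for $A\ge2\pi/(\tau d)$, because $s_{n+1}(x_n-x_{n+1})\ge e^d-1\ge d$.

Let $\Gamma$ be the staircase contour that is symmetric about the real axis and whose upper half passes successively through
\[
s_0,\quad s_0+ib_0,\quad s_1+ib_0,\quad s_1+ib_1,\quad s_2+ib_1,\quad s_2+ib_2,\ \dots
\]
We orient it from the lower half-plane to the upper one. Let $\Gamma_0\doteq[s_0-ib_0,s_0+ib_0]$ be its central segment. Then
\begin{equation}\label{cone}
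|b|\le16\tau s\ \text{ on }\Gamma,\qquad|b|\ge\tau s\ \text{ on }\Gamma\setminus\Gamma_0,\qquad\int_\Gamma s^{-2}|d\xi|\le C.
\end{equation}

\subsection{The kernel associated with a trial function}

Let
\[
\mathcal Y\doteq\{Y\in\mathcal C[0,1]:|Y-y|\le W/2\text{ on }[0,1]\}.
\]
Fix a smooth function $\varphi\ge0$ with integral $1$ and support in $J_0\doteq[2,2+A^{-2}]$. For $Y\in\mathcal Y$, put
\[
v\doteq Y^+\bone_{[0,1]}+\varphi.
\]
On $(0,1]$ we have
\begin{equation}\label{vupper}
0\le v(x)\le\tfrac32W(x)\le e^{-A/x}.
\end{equation}

Every $x\in(0,1]$ satisfies $|\log(x/x_n)|\le d/2$ for some $n\ge1$, and then
\[
\frac2d\Big|\log\frac x{x_n}\Big|\le\Big|\cos\Big(\frac\pi d\log x\Big)\Big|\le\frac\pi d\Big|\log\frac x{x_n}\Big|.
\]
If $Y(x)>0$, the squared cosine is less than $\frac32(x/A)^4$. So $Y^+$ vanishes outside the disjoint intervals
\[
J_n\doteq\{x:|\log(x/x_n)|\le(x_n/A)^2\},\qquad n\ge1.
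\]
If the squared cosine is at most $\frac14(x/A)^4$, then $Y(x)\ge W(x)/4$. This is the case on a subinterval of $J_n$ of length $cx_n^3A^{-2}$, on which $|A/x-A/x_n|\le C$. Hence the masses $m_n\doteq\int_{J_n}v(x)dx$ satisfy
\begin{equation}\label{mass}
m_0=1,\qquad m_n\ge c(x_n/A)^7e^{-A/x_n},\quad n\ge1.
\end{equation}

\begin{lemma}\label{lemv}
For all $Y\in\mathcal Y$ and $\xi\in\Gamma$, we have $\hat v(\xi)\ne0$, and $a(\xi)\doteq\hat y(\xi)/\hat v(\xi)$ satisfies
\[
|a(\xi)|\le Ce^{-cA\sqrt s}.
\]
\end{lemma}

\begin{proof}
By symmetry we may take $b\ge0$. Let $\mathcal N\doteq\{n\}$ if $\xi$ is on the vertical segment with real part $s_n$. Let $\mathcal N\doteq\{n,n+1\}$ if $\xi$ is on the horizontal segment from $s_n$ to $s_{n+1}$. At a corner either choice will do. We use the identity
\begin{equation}\label{cosh}
1/x+sx=2\sqrt s\,\cosh\log(x\sqrt s).
\end{equation}

{\it The spikes with index in $\mathcal N$.} For $j\in\mathcal N$ we have $1/8\le sx_j^2\le8$. By \eqref{cone}, $A|\xi||x-x_j|\le C/A$ for $x\in J_j$. Therefore
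\[
\int_{J_j}e^{-A\xi x}v(x)dx=m_je^{-A\xi x_j}\big(1+O(1/A)\big).
\]
By \eqref{heights}, the numbers $e^{-A\xi x_j}$, $j\in\mathcal N$, have the same argument. So these spikes together contribute to $\hat v(\xi)$ a term of modulus at least
\[
M\doteq\tfrac12\sum_{j\in\mathcal N}m_je^{-Asx_j}.
\]
If $s\ge1$, some $j\in\mathcal N$ with $j\ge1$ satisfies $|\log(x_j\sqrt s)|\le d/2$, and we apply \eqref{mass} and \eqref{cosh}. If $s<1$, then $0\in\mathcal N$ and $m_0e^{-Asx_0}=e^{-2As}\ge e^{-2A\sqrt s}$. In both cases
\begin{equation}\label{main}
M\ge c(A\sqrt s)^{-7}e^{-2A\sqrt s\cosh(d/2)}.
\end{equation}

{\it The other spikes.} If $j\ge1$ and $j\notin\mathcal N$, then $|\log(x_j\sqrt s)|\ge d$. Hence $|\log(x\sqrt s)|\ge3d/4$ on $J_j$. By \eqref{vupper} and \eqref{cosh}, all these spikes together contribute at most
\[
e^{-2A\sqrt s\cosh(3d/4)}.
\]
If $0\notin\mathcal N$, then $\sqrt s\ge e^{d/2}\ge\cosh(3d/4)$. The contribution of $J_0$ is then at most $e^{-2As}$, and so it obeys the same bound.

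Since $A\sqrt s\ge A/2$, comparison with \eqref{main} gives $|\hat v(\xi)|\ge M/2$ for large $A$, uniformly in $\xi$ and $Y$. On $\Gamma\setminus\Gamma_0$, Lemma \ref{lemy}, \eqref{gain} and \eqref{cone} now give
\[
|a(\xi)|\le C(A\sqrt s)^7e^{-2A\sqrt s(\beta-\cosh(d/2))},
\]
which suffices by \eqref{dchoice}. On $\Gamma_0$ we have $s=1/4$, $M=\frac12e^{-A/2}$ and $|\hat y(\xi)|\le Ce^{-A}$, so $|a(\xi)|\le Ce^{-A/2}$.
\end{proof}

By Lemma \ref{lemv} and \eqref{cone}, after decreasing $c$,
\begin{equation}\label{atail}
A\int_{\Gamma\cap\{s\ge s_*\}}|A\xi|^j|a(\xi)|\,|d\xi|\le C_je^{-cA\sqrt{s_*}},\qquad s_*\ge1/4,\quad j\ge0.
\end{equation}
Define
\[
k(z)\doteq\frac A{2\pi i}\int_\Gamma e^{-A\xi z}a(\xi)d\xi.
\]
For $z\in\overline{S_\theta}$ and $\xi\in\Gamma$,
\[
\re(\xi z)\ge s(1-16\tau\tan\theta)\re z\ge\tfrac18\re z.
\]
Thus $k$ is holomorphic in $S_\theta$ and smooth on its closure, and \eqref{atail} gives \eqref{kbound} for $A\ge16$. By the symmetry of $\Gamma$, $k$ is real on $[0,\infty)$.

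\subsection{The fixed point}

For $Y\in\mathcal Y$, with $v$, $a$ and $k$ as above and with $v=0$ on $(-\infty,0)$, define
\begin{equation}\label{Phi}
\Phi Y(x)\doteq\int_x^\infty k(u-x)v(u)du=\frac A{2\pi i}\int_\Gamma a(\xi)\int_x^\infty e^{-A\xi(u-x)}v(u)du\,d\xi,\qquad x\le1.
\end{equation}

\begin{lemma}\label{lemPhi}
For every $Y\in\mathcal Y$, we have $|\Phi Y-y|\le W/2$ on $(0,1]$ and $\Phi Y=0$ on $(-\infty,0]$.
\end{lemma}

\begin{proof}
For $s_*\ge1$, let $s_*+ib_*$ be the first point of the upper half of $\Gamma$ with real part $s_*$. Then $\tau s_*\le b_*\le16\tau s_*$. Let $\Gamma_-$ be the part of $\Gamma$ between $s_*-ib_*$ and $s_*+ib_*$, and let $\Gamma_+$ be the rest. Thus $s\le s_*$ on $\Gamma_-$ and $s\ge s_*$ on $\Gamma_+$. By Cauchy's theorem,
\begin{equation}\label{I1}
I_1\doteq\frac A{2\pi i}\int_{\Gamma_-}e^{A\xi x}\hat y(\xi)d\xi=\frac A{2\pi i}\int_{s_*-ib_*}^{s_*+ib_*}e^{A\xi x}\hat y(\xi)d\xi.
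\end{equation}

If $x\le0$, the inner integral in \eqref{Phi} equals $e^{A\xi x}\hat v(\xi)$. Then $\Phi Y(x)=\lim_{s_*\to\infty}I_1$, and this limit is $0$ by \eqref{I1} and Lemma \ref{lemy}.

Now let $0<x\le1$ and take $s_*=x^{-2}$. On $\Gamma_-$, write $\int_x^\infty=\int_0^\infty-\int_0^x$ in \eqref{Phi} and use $a\hat v=\hat y$. This gives $\Phi Y(x)=I_1-I_2+I_3$, where
\begin{align*}
I_2&\doteq\frac A{2\pi i}\int_{\Gamma_-}a(\xi)\int_0^xe^{A\xi(x-u)}v(u)du\,d\xi,\\
I_3&\doteq\frac A{2\pi i}\int_{\Gamma_+}a(\xi)\int_x^\infty e^{-A\xi(u-x)}v(u)du\,d\xi.
\end{align*}
The convexity of $1/u$ gives
\begin{equation}\label{tangent}
e^{-A/u}e^{As_*(x-u)}\le e^{-A/x},\qquad u>0.
\end{equation}

In $I_2$ we have $u\le x$ and $s\le s_*$. By \eqref{vupper} and \eqref{tangent}, the inner integral has modulus at most $\frac32W(x)$. Hence $|I_2|\le Ce^{-cA}W(x)$ by \eqref{atail}.

In $I_3$ we have $u\ge x$ and $s\ge s_*$. The range $x\le u\le1$ contributes at most $e^{-A/x}$ to the inner integral, again by \eqref{vupper} and \eqref{tangent}. The range $J_0$ contributes at most $e^{-A(2-x)/x^2}\le e^{-A/x}$. Hence $|I_3|\le Ce^{-cA/x}e^{-A/x}$ by \eqref{atail}.

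Finally, by Laplace inversion, $y(x)$ equals the right side of \eqref{I1} with the integral extended over the whole line $s=s_*$. Substituting $b=s_*r$ and using Lemma \ref{lemy}, we get
\begin{align*}
|y(x)-I_1|&\le CAs_*e^{A/x}\int_{|r|\ge\tau}e^{-2(A/x)\re\sqrt{1+ir}}dr\\
&\le C(A/x)^2e^{A/x}e^{-2\beta A/x}\le Ce^{-cA/x}e^{-A/x}.
\end{align*}
Here we used $A/x\ge1$, \eqref{gain} and $\beta>1$. Altogether,
\[
|\Phi Y(x)-y(x)|\le C\big(e^{-cA}+(A/x)^4e^{-cA/x}\big)W(x).
\]
Since $A/x\ge A$, the right side is at most $W(x)/2$ for large $A$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propKernel}]
The set $\mathcal Y$ is a nonempty closed convex subset of $\mathcal C[0,1]$. By Lemma \ref{lemPhi}, $\Phi$ maps it into itself. On $[0,1]$,
\[
(\Phi Y)'(x)=-k(0)v(x)-\int_x^\infty k'(u-x)v(u)du,
\]
which is bounded uniformly in $Y$. So $\Phi(\mathcal Y)$ is relatively compact.

If $Y_i\to Y$ in $\mathcal Y$, then $v_i\to v$ uniformly and $a_i\to a$ pointwise on $\Gamma$. By Lemma \ref{lemv} and dominated convergence, $k_i\to k$ uniformly on $[0,\infty)$. Hence $\Phi$ is continuous.

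Schauder's theorem gives a fixed point $Y$, which we extend by $0$ to $(-\infty,0)$. It is Lipschitz, and by Lemma \ref{lemPhi} it satisfies \eqref{Yeq} for all $x\le1$. At $x=x_{n+1}=e^{-(n+1/2)d}$ the cosine vanishes, so $Y(x)\ge W(x)/2>0$. At $x=e^{-nd}$ the squared cosine equals $1$, so $Y(x)\le\frac32W(x)-e^{-A/x}<0$. This proves \eqref{Ysign}.
\end{proof}

\subsection{The queueing system}

\begin{proof}[Proof of Theorem \ref{thmZeno}]
Take $k$, $\varphi$ and $Y$ from Proposition \ref{propKernel}, and define
\[
\bar G(z)\doteq e^{-z}\Big(1-\int_0^ze^uk(u)du\Big),\qquad g\doteq-\bar G'=\bar G+k.
\]
By \eqref{kbound}, the integral is $O(e^{-cA})$ uniformly on $\overline{S_\theta}$. Each derivative of $g(z)-e^{-z}$ is therefore $O(e^{-cA}e^{-\re z})$ there, and $g/\bar G=1+O(e^{-cA})$ on $[0,\infty)$. Fix $A$ so large that the estimates in $(i)$ hold. Then $g>0$ on $[0,\infty)$, $\bar G(0)=1$ and $\bar G(\infty)=0$. So $g$ is a probability density, with a finite mean $1/\mu$.

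For small $\delta>0$, let
\[
p(u)\doteq\frac\delta\mu\big(\varphi'(1+u)-\varphi(1+u)\big).
\]
Then $p\in\mathcal C_c^\infty(0,\infty)$ and $|p|\le\varepsilon$. Take the input data in $(ii)$. The function
\[
\sigma_0(t)=\mu\bar G(t)+\mu\int_0^\infty g(t+u)p(u)du
\]
is real analytic on $(0,\infty)$. Integration by parts and $g-\bar G=k$ give
\begin{equation}\label{forcing}
\int\frac{\bar G(u+t)}{\bar G(u)}\nu_0(du)+\mu\int_0^t\bar G(u)du=1+\delta\int_0^\infty k(t+u)\varphi(1+u)du.
\end{equation}
At $t=0$ this shows that $X(0)=1+\delta Y(1)<1$.

Consider any fluid model solution for these data. Since $h^r\equiv1$ and $\eta_t$ has no atoms, $\alpha=Q$. So \eqref{balQ} gives
\begin{equation}\label{kappa}
\kappa=\mu-Q'-Q.
\end{equation}
Take $\psi\equiv1$ in \eqref{nu}. Since $Q(0)=0$, we have $\bar G*Q'=Q-g*Q$. Together with \eqref{forcing}, this yields
\begin{equation}\label{Beq}
\nu_t[0,\infty)+Q(t)=1+\delta\int_0^\infty k(t+u)\varphi(1+u)du+(k*Q)(t).
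\end{equation}
Hence
\begin{equation}\label{scalar}
X(t)-1=\delta\int_0^\infty k(t+u)\varphi(1+u)du+\int_0^tk(t-s)(X(s)-1)^+ds.
\end{equation}
This is a special case of the convolution equation of \cite{Zh13,LZ18}. Since $k$ is bounded, Gronwall's inequality shows that it has at most one continuous solution. By \eqref{Yeq}, that solution is
\begin{equation}\label{Xsol}
X(t)=1+\delta Y(1-t).
\end{equation}
The function $X$ determines $Q$, $K$ and $\nu$, and $\eta$ is given by \eqref{eta}. So there is at most one fluid model solution.

Conversely, define $X$ by \eqref{Xsol} and put $Q\doteq(X-1)^+$. Define $\kappa$ by \eqref{kappa}, let $K(t)\doteq\int_0^t\kappa(s)ds$, and define $\eta$ and $\nu$ by \eqref{eta} and \eqref{nu}. The function $Y$ is bounded and Lipschitz, and $Y(1)<0$. So for small $\delta$ we have $\kappa\ge0$ and $Q(t)\le\mu(1-e^{-t})=\eta_t[0,\infty)$ for all $t$. It follows that $\alpha=Q$ and that \eqref{balQ} holds. The computation of \eqref{Beq} remains valid, and with \eqref{scalar} it gives $\nu_t[0,\infty)=X(t)-Q(t)$. This proves \eqref{BQ}. Equation \eqref{balB} follows from \eqref{nu} by Fubini's theorem.

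Thus $(\eta,\nu,X)$ is the unique fluid model solution. The remaining assertions in $(ii)$ follow from \eqref{Xsol} and \eqref{Ysign}.
\end{proof}

\end{document}
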